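\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Lower bounds for beating coherence in\\ private singular vector computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hardt and Roth bounded the error of private power iteration by roughly the square root of the coherence of the input, and asked whether their algorithm, or another, can exploit a weaker property. We study one such property: the top eigenvector is flat on a small unknown support.

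For every $K$ between a large constant and about $n^{1/3}$, we construct $n\times n$ matrices with this property and coherence $\tilde O(K)$ on which the exponential mechanism has error $O(\eps^{-1}\log K)$. Every algorithm that reads these matrices through linear measurements with Gaussian noise, within the per-entry budget of the Gaussian mechanism, has error $\Omega(\eps^{-1}\sqrt K)$. This bound is unconditional and allows unlimited adaptivity and computation. It covers private power iteration and its block, accelerated and thresholded variants.

We prove similar separations for all polynomial-time private algorithms, at specified values of $\eps$. One assumes the planted sparse vector hypothesis and concerns near-top eigenvectors. The other assumes the hardness of noisy XOR and concerns constant $K$ and $\ell_1$-bounded changes of the input. All our hard instances have small spectral gaps.
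\end{abstract}

\section{Introduction}

Computing a top eigenvector is the first step of most spectral methods, and the matrices involved often record sensitive data about individuals. Suppose that each entry of a symmetric $n\times n$ matrix $A$ must be protected by differential privacy. We want a unit vector $u$ with small \emph{error} $\sigma_1(A)-\|Au\|$. In the worst case this error is of order $\sqrt n/\eps$.

Hardt and Roth~\cite{HR13} showed that a noisy form of power iteration often does much better. Under a decay condition on the spectrum, its error is $\tilde O(\sqrt{\mu(A)}/\eps)$. Here the \emph{coherence} $\mu(A)$ is $n$ times the largest squared entry of an eigenvector. They also proved that no better function of $\mu(A)$ is possible, up to logarithms. Their first open problem asks whether a weaker notion of coherence could be exploited, by power iteration or by some other algorithm. D'Orsi and Novikov~\cite{DN25} later showed that, given a spectral gap, only the coherence of the leading eigenvectors matters.

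Both notions penalize sparsity. Call a vector \emph{flat} if its nonzero entries all have the same magnitude. A flat vector on $n/K$ coordinates, such as the normalized indicator of a small community, has coherence $K$. Yet such a vector is no obstacle to privacy. If it is the top eigenvector, the exponential mechanism achieves error $O(\eps^{-1}\log K)$ by searching over all supports and signs. This leads to the question of this paper: can some refinement of power iteration, or any efficient algorithm, do as well?

For refinements of power iteration we show that in general the answer is no. For efficient algorithms we reach the same answer under average-case hardness assumptions. So the square root of the coherence remains a barrier for algorithms on inputs where privacy itself costs almost nothing.

\subsection{Our Results}

The \emph{support coherence} of a unit vector $v$ is
\[
\nu(v)=|\mathrm{supp}(v)|\cdot\|v\|_\infty^2 .
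\]
It is the coherence with the dimension replaced by the size of the support. It equals $1$ for flat vectors and never exceeds $n\|v\|_\infty^2$.

A \emph{measurement algorithm with budget $\eps$} adaptively chooses matrices $Q_1,Q_2,\dots$ and observes $\ip{Q_t,A}+N(0,1)$, subject to $\sum_t(Q_t)_{ij}^2\le\eps^2$ for every entry. This describes any adaptive composition of Gaussian mechanisms applied to linear functions of $A$, such as matrix-vector products.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro}
Let $\eps>0$, and let $K$ lie between a large constant and $c(n/\log^2n)^{1/3}$. There is a distribution over positive semidefinite matrices with $\sigma_1=\Theta(\sqrt K/\eps)$ and $\mu(A)=O(K\log n)$, whose top eigenvector is unique and has $\nu=1$, such that:
\begin{enumerate}
\item every measurement algorithm with budget $\eps$ has error at least $\sigma_1/10$ with probability $9/10$;
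\item the $(\eps,0)$-private exponential mechanism has error $O(\eps^{-1}\log K)$ with probability $99/100$.
\end{enumerate}
\end{theorem}

At the top of the range, the two errors are $n^{1/6-o(1)}/\eps$ and $O(\eps^{-1}\log n)$. The lower bound is sharp up to logarithms. If the same matrices are scaled up by a factor polylogarithmic in $n/\delta$, private power iteration achieves error $\sigma_1/1000$ (Proposition~\ref{prop:ppi}).

Our other results place no restriction on how the input is read.

\begin{theorem}[Informal; see Theorems~\ref{thm:psv} and~\ref{thm:xor}]
Let $\delta\le n^{-3}$.
\begin{enumerate}
\item Assume the planted sparse vector hypothesis. Let $K=n^{\gamma}$ for a constant $0<\gamma<1/4$. For a suitable $\eps=\tilde\Theta(\sqrt{K/n})$, polynomial-time $(\eps,\delta)$-private algorithms need error $\tilde\Omega(\sqrt K/\eps)$ on matrices with coherence $\tilde O(K)$ that have a unit vector $v$ with $\nu(v)=O(\log n)$ and $v^TAv\ge\sigma_1-1/\eps$. Exponential time suffices for error $O(\eps^{-1}\log^2n)$ on the hard family.
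\item Assume that noisy XOR is hard, and require privacy under changes of entrywise $\ell_1$ norm at most $1$. Let $K$ be a large constant power of two and $\eps=c/\sqrt K$. Polynomial-time $(\eps,\delta)$-private algorithms need error $\Omega(\sqrt K/\eps)$ on matrices whose top eigenvector is unique and has coherence $O(K)$ and $\nu=O(1)$. Exponential time suffices for error $O(\eps^{-1}\log K)$ on the hard family.
\end{enumerate}
For pure privacy under $\ell_1$ changes, both statements hold for every $\eps\le1$.
\end{theorem}

These problems are easy without privacy. In the second one, an algorithm can even compute the sparse eigenvector, but it cannot efficiently release anything nearly as good.

All our hard matrices have $\Omega(n/K)$ eigenvalues within $O(1/\eps)$ of the largest. We make no claim about matrices with a large spectral gap.

\subsection{Our Techniques}

Every instance is built from a tall $Km\times m$ matrix $W$, arranged so that good outputs have the form $(Wq,q)$ up to normalization. For a typical $q$, the vector $Wq$ has $Km$ small coordinates, and privacy prevents us from learning them. We plant one direction $y$ for which $Wy$ has only about $m$ nonzero coordinates. These are large enough to be released, so the whole difficulty is to use $y$ without first having found it privately.

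To show that measurements do not find $y$, we let a referee who knows $y$ stop the algorithm as soon as its queries align with $y$. Each coordinate of $Wy$ has small influence on the stopped algorithm, however many rounds it uses. A Lindeberg argument therefore replaces the sparse vector $Wy$ by a Gaussian one. After this replacement $y$ is independent of the input, and the referee almost never intervenes.

This hides a near-top eigenvector. Making it the exact top eigenvector requires a correction of rank two that depends on $W^TW$. The main work is to show that the correction is also invisible. For this we bound what adaptive measurements of $W$ reveal about $W^TW$.

The computational bounds rest on a correlation inequality: if $W$ has random signs, no private algorithm finds a pair close to $(Wq,q)$. An accurate algorithm thus distinguishes random matrices from planted ones. To start from noisy XOR, we group the equations into combinatorial boxes. The parities in a box sum to zero with probability $1-1/K$, which creates the sparsity.

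\subsection{Related Work}

Coherence entered private matrix analysis in~\cite{HR12,HR13}. Hardt and Price~\cite{HP14} and Balcan et al.~\cite{BDWY16} analyzed block versions of noisy power iteration, which are measurement algorithms. The algorithm of~\cite{DN25} perturbs an exact spectral projector, so only our computational bounds apply to it. Row-level privacy is treated in~\cite{NEN26,LNEN26}. The lower bounds for private eigenvectors that we know of, including those in~\cite{HR13,KT13,DTTZ14,LNEN26}, apply to all private algorithms and so cannot give separations like ours. In the symmetrized example of~\cite{HR13}, $\nu$ and $\mu$ have the same order.

Lower bounds for eigenvectors in query models usually count queries~\cite{SER18} or rounds~\cite{KW23}. We restrict neither, and limit only the energy spent on each entry. This is closer to adaptive sensing~\cite{ACD13}. Our planted matrix comes from the problem of finding a sparse vector in a random subspace~\cite{BKS14,MW21}. Hiding a direction by matching moments is standard in statistical query lower bounds~\cite{DKS17}. The padding step in Lemma~\ref{lem:smooth} is familiar from fully adaptive Gaussian composition~\cite{ST22}.

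Computational barriers to privacy are known for synthetic data~\cite{UV11}, coresets~\cite{GGK26} and statistical estimation~\cite{GH22,CDMM26}. Sparse PCA has a conditional computational gap even without privacy~\cite{BR13}, because there the sparse vector must be detected among dense directions of larger value. Our algorithms may return any vector. Chen, Sridharan and Steurer~\cite{CSS26} give efficient algorithms whose privacy cost follows the intrinsic dimension in several sparse and low-rank problems. Our results give a conditional limit to that program. Lemma~\ref{lem:signs} is in the style of fingerprinting arguments~\cite{DSSUV15}, and our boxes realize the Hadamard predicate of~\cite{ST06}.

\section{Preliminaries}

Inputs are real symmetric matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $W_j$ for row $j$ of $W$. The letters $c,C$ denote positive absolute constants.

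\begin{definition}
Matrices $A,A'$ are \emph{$\ell_1$-neighbors} if $\sum_{i\le j}|A_{ij}-A'_{ij}|\le1$. They are \emph{neighbors} if, in addition, at most one term of this sum is nonzero. An algorithm $M$ is \emph{$(\eps,\delta)$-private} if $\Pr\{M(A)\in S\}\le e^\eps\Pr\{M(A')\in S\}+\delta$ for all neighbors and all events $S$. Privacy under $\ell_1$-neighbors is defined in the same way.
\end{definition}

For $A\succeq0$ and a unit vector $u$, we have $(u^TAu)^2\le\|Au\|^2\le\sigma_1u^TAu$. Hence
\begin{equation}\label{eq:loss}
\tfrac12(\sigma_1-u^TAu)\le\sigma_1-\|Au\|\le\sigma_1-u^TAu .
\end{equation}

\subsection{Two notions of coherence}

We let $\mu(A)$ be the minimum of $n\max_i\|v_i\|_\infty^2$ over orthonormal eigenbases $v_1,\dots,v_n$ of $A$. A routine use of the exponential mechanism~\cite{MT07} shows that support coherence can take its place if running time is ignored.

\begin{proposition}\label{prop:exp}
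Given $s\le n$, $\nu\ge1$, $R$ and $\eps$, let $V$ be the set of unit vectors with at most $s$ nonzero entries and $\|v\|_\infty^2\le\nu/s$. There is an algorithm, $(\eps,0)$-private under $\ell_1$-neighbors, whose error on any $A\succeq0$ with $\|A\|\le R$ is, with probability $99/100$, at most
\[
\sigma_1-\max_{v\in V}v^TAv+O\Big(\frac\nu\eps\log\frac{n(2+\eps R)}s\Big).
\]
\end{proposition}
\begin{proof}
The set $V$ contains a net of radius $1/(2+\eps R)$ and size at most $(3en(2+\eps R)/s)^s$. Passing to the net lowers the maximum by at most $2/\eps$. Run the exponential mechanism on the net with the score $v^TAv$, whose sensitivity is at most $2\nu/s$, and apply~\eqref{eq:loss}.
\end{proof}

\subsection{Measurement algorithms}

\begin{definition}
A \emph{measurement algorithm with budget $\eps$} runs for any fixed finite number of steps. At step $t$ it chooses $Q_t\in\R^{n\times n}$ from its coins and earlier observations. It then observes $\ip{Q_t,A}+g_t$ for a fresh $g_t\sim N(0,1)$. On every run, $\sum_t(Q_t)_{ij}^2\le\eps^2$ must hold for all $i,j$. The output is a unit vector that depends only on the coins and observations.
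\end{definition}

Private power iteration (PPI)~\cite{HR13} starts from $x_0\sim N(0,I/n)$. In each of $T$ rounds it computes $x_t'=Ax_{t-1}+N(0,\rho^2\sigma^2I)$ and $x_t=x'_t/\|x'_t\|$, where $\sigma=4\eps^{-1}\sqrt{T\log(1/\delta)}$. It aborts if $\|x_{t-1}\|_\infty>\rho$. One round amounts to the $n$ measurements $e_ix_{t-1}^T/(\rho\sigma)$, so for $\delta\le1/2$ the budget is at most $\eps$. Block iterates, momentum, thresholding of iterates, and adding Gaussian noise to all of $A$ fit the model as well.

For constant relative error, PPI needs no condition on the spectrum. We include the standard argument because it shows that our lower bound is sharp.

\begin{proposition}\label{prop:ppi}
Let $n$ be large, $A\succeq0$, $\mu(A)\le\mu$ and $\sigma_1\ge C\eps^{-1}\sqrt{\mu\log(1/\delta)}\log^2n$. Run PPI with $\rho^2=16\mu\log(n)/n$ and a suitable $T=O(\log n)$. Return the normalized iterate $x_{t-1}$ for which $\|x'_t\|$ is largest. With probability $9/10$ the error is at most $\sigma_1/1000$.
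\end{proposition}
\begin{proof}
For this $\rho$ and $T\le n$, PPI aborts with probability at most $1/n$~\cite[Lemma 4.3]{HR13}. Let $v$ be a top eigenvector and $\beta=10^{-4}$. With probability $0.95$, we have $\|x_0\|\le1+\beta$ and $|\ip{v,x_0}|\ge1/(100\sqrt n)$, and every noise vector has norm at most $\beta\sigma_1$ and component at most $\beta\sigma_1/(100\sqrt n)$ along $v$. As long as $\|x'_t\|\le(1-2\beta)\sigma_1$, the overlap $|\ip{v,x_t}|$ grows by a factor of at least $(1-\beta)/(1-2\beta)$ per round. This can last only $O(\log n)$ rounds. So the selected iterate has $\|Ax_{t-1}\|\ge(1-3\beta)\sigma_1$.
\end{proof}

\section{Adaptive Gaussian measurements}

This section proves two facts about adaptive measurements. Neither depends on the number of steps. The first says that small influences force smoothness of every order.

\begin{lemma}[Smoothness]\label{lem:smooth}
A procedure observes $\ip{a_t,z}+c_t+g_t$ for a hidden $z\in\R^N$, where $a_t,c_t$ depend on earlier observations. Suppose that $\sum_ta_{t,j}^2\le\eta^2$ for every $j$ on every run. Let $f(z)$ be the probability of a fixed event of the transcript. Then $|\partial_j^kf|\le\sqrt{k!}\,\eta^k$.

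In particular, let $z$ have independent symmetric coordinates with variance $1$ and fourth moment $K$, and let $z'\sim N(0,I)$. Then $|\E f(z)-\E f(z')|\le N(K+3)\eta^4$.
\end{lemma}
\begin{proof}
Fix $j$ and $z$. Append one measurement, ignored by the event $E$, so that $\sum_ta_{t,j}^2=\eta^2$ exactly. Put $Z=\sum_ta_{t,j}g_t$. The likelihood ratio of the transcript under $z+se_j$ against $z$ is $\exp(sZ-s^2\eta^2/2)$. It has mean $1$ for every $s$, so $Z\sim N(0,\eta^2)$. Differentiating at $s=0$ gives
\[
\partial_j^kf(z)=\eta^k\,\E[\mathbf 1_E\,\mathrm{He}_k(Z/\eta)],
\]
where the Hermite polynomial $\mathrm{He}_k$ has second moment $k!$ under $N(0,1)$. Cauchy--Schwarz gives the first claim.

For the second, replace the coordinates one at a time and expand $f$ to third order in the coordinate being replaced. The first three moments agree. The two remainders total at most $\sqrt{24}\,\eta^4(K+3)/24$.
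\end{proof}

The second fact bounds what is learned about a Gaussian matrix and its Gram matrix.

\begin{lemma}[Posterior bounds]\label{lem:post}
Let $W\in\R^{N\times m}$ have independent $N(0,1)$ entries, and put $\Gamma=(W^TW-NI)/\sqrt N$. A procedure adaptively observes $\ip{U_t,W}+g_t$, where $\sum_t(U_t)_{ji}^2\le b^2/m$ for all $j,i$ on every run, and $b\le1$. Given the transcript, $W$ is Gaussian with covariance at most the identity. The conditional means $\hat W,\hat\Gamma$ satisfy:
\begin{enumerate}
\item $\E\|\hat W\|_F^2\le b^2N$;
\item $\Pr\{\|\hat W_j\|\ge r\}\le2e^{-r^2/2}$ for every row $j$ and every $r>0$;
\item $\E\|\hat\Gamma\|_F^2\le4b^2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard matrices as vectors in $\R^{Nm}$. By Bayes' rule, the posterior after $t$ steps is Gaussian with covariance $\Sigma_t=(I+\sum_{s\le t}U_s\otimes U_s)^{-1}$. Its mean evolves as
\[
\hat W^{(t)}=\hat W^{(t-1)}+\gamma_tH_t,\qquad H_t=\frac{\Sigma_{t-1}U_t}{\sqrt{1+\ip{U_t,\Sigma_{t-1}U_t}}}.
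\]
Here $H_t$ is determined by the earlier observations, and $\gamma_t\sim N(0,1)$ is independent of them. Moreover $\Sigma_{t-1}-\Sigma_t=H_t\otimes H_t$. Since $I-(I+X)^{-1}\preceq X$ for $X\succeq0$, we get
\begin{equation}\label{eq:H}
\sum_tH_t\otimes H_t\preceq I
\qquad\text{and}\qquad
\sum_tH_t\otimes H_t\preceq\sum_tU_t\otimes U_t .
\end{equation}
The second inequality gives $\sum_t\|(H_t)_j\|^2\le b^2$ for every row. This proves item~1, and item~2 follows from Lemma~\ref{lem:mart}.

The formula for the covariance gives $\sqrt N\,\hat\Gamma=\hat W^T\hat W-\sum_tH_t^TH_t$. This is a sum of the martingale differences
\[
\gamma_t\big(Y_t+Y_t^T\big)+(\gamma_t^2-1)H_t^TH_t,\qquad Y_t=(\hat W^{(t-1)})^TH_t .
\]
The expected squared Frobenius norm of difference $t$ is at most
\[
4\E\|Y_t\|_F^2+2\E\|H_t^TH_t\|_F^2\le4\E\|(\hat W^{(t)})^TH_t\|_F^2\le4\E\|\hat W^TH_t\|_F^2 ,
\]
where the last step is conditional Jensen. By the first inequality in~\eqref{eq:H},
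\[
\sum_t\|\hat W^TH_t\|_F^2=\sum_{i,i'}\sum_t\ip{\hat We_ie_{i'}^T,H_t}^2\le m\|\hat W\|_F^2 .
\]
Hence $N\,\E\|\hat\Gamma\|_F^2\le4m\cdot b^2N$, which is item~3.
\end{proof}

\section{Lower Bound for Measurement Algorithms}

\subsection{The hard matrices}

Let $K,m$ be integers, $N=Km$ and $n=N+m$. Draw the following independently:
\begin{itemize}
\item a uniform vector $y\in\{\pm1/\sqrt m\}^m$;
\item a matrix $G\in\R^{N\times m}$ of independent standard Gaussians;
\item a vector $z\in\R^N$ whose independent coordinates equal $\sqrt K$ and $-\sqrt K$ with probability $1/(2K)$ each, and $0$ otherwise.
\end{itemize}
Put $P=I-yy^T$, $B=GP$ and $W=zy^T+B$. Define
\[
\Gamma=\frac{W^TW-NI}{\sqrt N},\qquad\kappa=\frac{\|z\|^2-N}{\sqrt N},\qquad\xi=\frac{B^Tz}{\sqrt N},\qquad\theta=6\sqrt m .
\]
Then $\xi\perp y$ and $\Gamma=\kappa yy^T+\xi y^T+y\xi^T+P\Gamma P$. The hard matrix is
\[
A=2\sqrt N\,I+\begin{pmatrix}0&W\\W^T&\Delta-\theta I\end{pmatrix},
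\qquad\Delta=(\theta-\kappa)yy^T-\xi y^T-y\xi^T .
\]
We write $A^\circ$ for the same matrix with $\Delta$ replaced by $0$. Vectors in $\R^n$ are written $u=(p,q)$ with $p\in\R^N$ and $q\in\R^m$.

\begin{lemma}\label{lem:structure}
Let $m\ge K\ge256$. With probability $1-O(K/m)$ all of the following hold.
\begin{enumerate}
\item $|\kappa|\le\sqrt m$, $\|W\|\le\sqrt N+5\sqrt m$ and $\|\Delta-\theta I\|\le11\sqrt m$.
\item $A\succeq0$, and its top eigenvalue is simple and equals $3\sqrt N$. The top eigenvector is flat and has between $m$ and $3m$ nonzero entries.
\item $\mu(A)=O(K\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $\kappa$ has mean $0$ and variance $K-1$, so Chebyshev's inequality gives $|\kappa|\le\sqrt m$. Given $y$ and $z$, we have $\xi\sim N(0,\|z\|^2P/N)$. Also $P\Gamma P=P(G^TG-NI)P/\sqrt N$. By Fact~\ref{fact:gauss}, outside a further event of probability $e^{-\Omega(m)}$, we have $\|\xi\|\le2\sqrt m$ and $\|P\Gamma P\|\le5\sqrt m$. So $\|\Gamma\|\le10\sqrt m$, and item~1 follows.

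Item~1 gives $A\succeq(\sqrt N-16\sqrt m)I\succeq0$. Since $\Delta-\theta I=-\Gamma+P\Gamma P-\theta P$, completing the square yields
\[
3\sqrt N\|u\|^2-u^TAu=\sqrt N\,\big\|p-Wq/\sqrt N\big\|^2+q^T(\theta P-P\Gamma P)q .
\]
The right side is nonnegative and vanishes exactly on the multiples of $(z/\sqrt N,y)$. The nonzero entries of this vector are $\pm1/\sqrt m$, and there are $m+\|z\|^2/K\le3m$ of them. This proves item~2.

Given $y$ and $z$, the law of $A$ is invariant under conjugation by $O=\mathrm{diag}(O_1,O_2)$, where $O_1,O_2$ are orthogonal and fix $z,y$ respectively. Choose these from Haar measure, and apply $O$ to an eigenbasis of $A$. Each image is a combination, with coefficients at most $1$, of $(z/\|z\|,0)$, of $(0,y)$, and of uniform unit vectors in $z^\perp\times\{0\}$ and $\{0\}\times y^\perp$. By a union bound, all $n^2$ entries are $O(\sqrt{\log(n)/m})$ except with probability $O(K/m)$. This proves item~3 for $OAO^T$, and hence for $A$.
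\end{proof}

\subsection{The eigenvector stays hidden}

\begin{lemma}\label{lem:hidden}
There are absolute constants $b,C>0$ such that the following holds for $K\ge256$ and $m\ge CK^2\log^2n$. The output $(p,q)$ of any measurement algorithm with budget $b/(2\sqrt m)$ on input $A$ satisfies $|p^TWq|\le\sqrt N/10$ with probability at least $0.95$.
\end{lemma}
\begin{proof}
We choose $b$ small and then $C$ large in terms of $b$. Constants in $O(\cdot)$ do not depend on $b$.

Fix the coins of the algorithm. Symmetrizing each $Q_t$ changes no observation and does not increase the budget. Up to a known term, observation $t$ is then
\[
\ip{U_t,W}+\ip{V_t,\Delta}+g_t .
\]
Here $V_t$ is symmetric, and the squares of any fixed entry of $U_t$, or of $V_t$, sum over $t$ to at most $b^2/m$. In particular,
\begin{equation}\label{eq:V}
\sum_t\|V_t\|_F^2\le b^2m,\qquad\sum_t(\tr V_t)^2\le b^2m .
\end{equation}
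The quantity that is hard to control is $S=\sum_t(\xi^TV_ty)^2$. To make it accessible to a linear measurement of $z$, take independent $h_t\sim N(0,1)$ and put
\[
r=\sum_th_tV_ty,\qquad\ell=\ip{\xi,r}=\ip{z,Br}/\sqrt N .
\]
Given everything except the $h_t$, we have $\ell\sim N(0,S)$. We study three experiments in turn.

\paragraph{Step 1: input $A^\circ$, with $z$ replaced by a standard Gaussian vector.}
Now $W$ is a standard Gaussian matrix, and $y$ is independent of $W$ and the transcript. We claim that $\E\ell^2=O(b^2)$, and that the following events hold together with probability $1-O(b)$:
\begin{enumerate}
\item[(a)] $\sum_t(U_ty)_j^2\le8\log(n)/m$ for every $j$;
\item[(b)] $\|Br\|_\infty\le4\sqrt{\log n}$;
\item[(c)] $\sum_t(y^TV_ty)^2\le b/m$;
\item[(d)] $|\ip{y,q}|\le\sqrt b$ and $|p^TBq|\le\sqrt{bN}$.
\end{enumerate}

The sum in (a) is a positive semidefinite quadratic form in $y$ of trace at most $b^2\le1$. Fact~\ref{fact:rad} and a union bound show that (a) fails with probability $O(1/n)$.

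For (b), note that $\E\|r\|^2\le b^2$ by~\eqref{eq:V}, so $\|r\|\le1$ except with probability $b^2$. We have $(Br)_j=\ip{W_j,Pr}$. Given the transcript, $y$ and $h$, this is Gaussian. When $\|r\|\le1$, its variance is at most $1$ and its mean is at most $\|\hat W_j\|$ in absolute value. By Lemma~\ref{lem:post}(2), the mean and the deviation from it are both at most $2\sqrt{\log n}$ for all $j$, except with probability $O(1/n)$.

For (c), Fact~\ref{fact:rad} and~\eqref{eq:V} give
\begin{equation}\label{eq:yVy}
\E_y\sum_t(y^TV_ty)^2\le3b^2/m ,
\end{equation}
and Markov's inequality applies. It also gives (d), because $\E\ip{y,q}^2\le1/m$ and $\E(p^TWPq)^2\le\E\|\hat W\|_F^2+1\le b^2N+1$.

To bound $\E\ell^2=\E S$, write $\xi=\Gamma y-\kappa y$, where $|\kappa|=|y^T\Gamma y|\le\|\Gamma\|$. Average over $y$ using Fact~\ref{fact:rad},~\eqref{eq:V} and~\eqref{eq:yVy}:
\[
\E S\le2\E\sum_t(y^T\Gamma V_ty)^2+2\E\Big[\|\Gamma\|^2\sum_t(y^TV_ty)^2\Big]
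\le\frac2{m^2}\E\sum_t(\tr\Gamma V_t)^2+\frac{10b^2}m\E\|\Gamma\|^2 .
\]
The last term is $O(b^2)$ by Fact~\ref{fact:gauss}. Given the transcript, $\tr\Gamma V_t$ has mean $\ip{\hat\Gamma,V_t}$, and its gradient in $W$ is $2WV_t/\sqrt N$. The posterior covariance is at most the identity. So the Gaussian Poincar\'e inequality and Lemma~\ref{lem:post}(3) give
\[
\E\sum_t(\tr\Gamma V_t)^2\le b^2m\Big(\E\|\hat\Gamma\|_F^2+\frac4N\E\|W\|^2\Big)=O(b^2m^2).
\]
This proves the claim.

\paragraph{Step 2: input $A^\circ$, with the sparse $z$.}
Condition on $y,B,h$, which are independent of $z$ in both experiments. A referee who knows them runs the algorithm. Up to a term known to the referee, observation $t$ is $\ip{U_ty,z}+g_t$. The referee stops the run just before a measurement that would violate (a). If the run finishes and (b) holds, the referee makes one more measurement, namely $\ell/\sqrt b+g$ with a fresh $g\sim N(0,1)$.

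This procedure satisfies Lemma~\ref{lem:smooth} with $\eta^2=24\log(n)/(bm)$. Let $F$ be the event that (a)--(d) hold and the last observation is at most $b^{-1/4}$ in absolute value. The referee's transcript determines $F$. By Step~1, $F$ has probability $1-O(\sqrt b)$ for Gaussian $z$. Passing to the sparse $z$ changes this by at most
\[
N(K+3)\eta^4=O\Big(\frac{K^2\log^2n}{b^2m}\Big)\le b .
\]

On $F$ we have $|\ell|\le2b^{1/4}$ unless $|g|>b^{-1/4}$. So $\Pr\{|\ell|>2b^{1/4}\}=O(\sqrt b)$ for the sparse $z$. Whenever $S>4\sqrt b$, the event $|\ell|>2b^{1/4}$ has conditional probability at least $0.3$ over $h$. Hence $\Pr\{S>4\sqrt b\}=O(\sqrt b)$.

Combine this with (c), (d) and $|\kappa|\le\sqrt m$. With probability $1-O(\sqrt b)$,
\begin{align}
\sum_t\ip{V_t,\Delta}^2&\le2(\theta-\kappa)^2\sum_t(y^TV_ty)^2+8S\le130\sqrt b,\label{eq:invisible}\\
|p^TWq|&\le\|z\|\,|\ip{y,q}|+|p^TBq|\le3\sqrt{bN}.\label{eq:value}
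\end{align}

\paragraph{Step 3: input $A$.}
Condition on $y,z,B$, and consider the inputs $A^\circ+s(A-A^\circ)$ for a hidden scalar $s$. The coefficient of $s$ in observation $t$ is $\ip{V_t,\Delta}$. A second referee stops the run just before the sum in~\eqref{eq:invisible} would exceed $130\sqrt b$. Apply Lemma~\ref{lem:smooth} with $k=1$ to the event that the run finishes with $|p^TWq|\le3\sqrt{bN}$. Its probabilities at $s=0$ and $s=1$ differ by at most $\sqrt{130}\,b^{1/4}$. So on input $A$, the final bound in~\eqref{eq:value} holds with probability $1-O(b^{1/4})$. Taking $b$ small completes the proof.
\end{proof}

We can now combine the two lemmas to prove Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following holds. Let $\eps>0$, and let $n=(K+1)m$ for integers $K\ge C$ and $m\ge CK^2\log^2n$. There is a distribution over positive semidefinite $n\times n$ matrices with these properties.
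\begin{enumerate}
\item Every matrix has $\mu(A)\le CK\log n$ and a simple top eigenvalue $\sigma_1=c\sqrt K/\eps$. Its top eigenvector is flat, with between $m$ and $3m$ nonzero entries.
\item Every measurement algorithm with budget $\eps$ has error at least $\sigma_1/10$ with probability at least $9/10$.
\item An $(\eps,0)$-private algorithm has error $O(\eps^{-1}\log K)$ on every one of these matrices with probability $99/100$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\alpha A$ with $\alpha=b/(2\eps\sqrt m)$, conditioned on the event of Lemma~\ref{lem:structure}. This gives item~1 with $c=3b/2$.

An algorithm with budget $\eps$ on $\alpha A$ is an algorithm with budget $b/(2\sqrt m)$ on $A$. The conditioning event has probability at least $0.99$. So by Lemma~\ref{lem:hidden}, with probability at least $0.9$ the output satisfies
\[
u^TAu\le2\sqrt N+\sqrt N/5+11\sqrt m\le2.4\sqrt N=0.8\,\sigma_1(A).
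\]
Now~\eqref{eq:loss} gives item~2. Item~3 is Proposition~\ref{prop:exp} with $s=3m$ and $\nu=3$.
\end{proof}

\section{Lower Bounds for Polynomial Time}

Algorithms in this section may read the input in any way. They must be private on all symmetric matrices, but accurate only on the stated family. For Gaussian inputs, we use the same model of real arithmetic in the hypothesis and the conclusion.

\subsection{Matrices with random signs}

Both reductions use the following unconditional lemma.

\begin{lemma}\label{lem:signs}
Let the entries of $W\in\R^{N\times m}$ have fixed magnitudes, at most $w\le1$, and independent uniform signs. Suppose that each row has at most $t$ nonzero entries and each column has squared norm in $[1/2,2]$. Let an algorithm output a unit vector $(p,q)$ and be $(\eps,\delta)$-private with respect to one sign flip, where $\eps\le1$. Then
\[
\Pr\{\|p-Wq\|\le1/4\}=O(\eps\sqrt t+w+\delta Nm).
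\]
\end{lemma}
\begin{proof}
Put $R=p-Wq$, $\phi=\max(0,1-2\|R\|)$ and $x_{ji}=W_{ji}q_i$. Then
\[
\phi\,(\|p\|^2-\|R\|^2)=\sum_{j,i}F_{ji},\qquad F_{ji}=x_{ji}(p_j+R_j)\phi .
\]
Fix $(j,i)$. Let primes denote values computed from the same output after negating $W_{ji}$. We have
\[
F'_{ji}=-x_{ji}(p_j+R_j+2x_{ji})\phi',\qquad|\phi-\phi'|\le4|x_{ji}| .
\]
Both $\phi$ and $\phi'$ vanish unless $\|R\|\le3$. So in the pointwise bounds below we may assume $\|p+R\|\le4$. We split $F_{ji}$ into its odd and even parts.

The odd part $(F_{ji}-F'_{ji})/2$ equals $\mathrm{sign}(W_{ji})\Psi$, where $\Psi$ depends only on the output and the other signs. Also $|\Psi|\le|x_{ji}||p_j+R_j|+x_{ji}^2\le5$. Applying privacy to the positive and negative parts of $\Psi$ gives
\[
\E[\mathrm{sign}(W_{ji})\Psi]\le(e^\eps-1)\E|\Psi|+5\delta .
\]
We have $\sum_{j,i}x_{ji}^2\le2$, and Cauchy--Schwarz gives $\sum_{j,i}|x_{ji}||p_j+R_j|\le4\sqrt{2t}$. So the odd parts contribute $O(\eps\sqrt t+\delta Nm)$ in expectation.

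The even part $(F_{ji}+F'_{ji})/2$ differs from $-x_{ji}^2\phi$ by at most $2x_{ji}^2|p_j+R_j|+4|x_{ji}|^3$. These errors sum to $O(w)$, because $\sum_jW_{ji}^2|p_j+R_j|\le4\sqrt2\,w$ for every $i$. Altogether,
\[
\E\Big[\phi\Big(\|p\|^2+\sum_{j,i}x_{ji}^2-\|R\|^2\Big)\Big]\le O(\eps\sqrt t+w+\delta Nm).
\]
The column condition gives $\|p\|^2+\sum x_{ji}^2\ge1/2$, so the inner bracket is at least $1/4$ whenever $\phi>0$. Finally, $\phi\ge1/2$ when $\|R\|\le1/4$.
\end{proof}

\subsection{Reduction from planted sparse vectors}

\begin{hypothesis}[Planted sparse vector]\label{hyp:psv}
Fix $0<\gamma<1/3$, and let $K=\lceil m^\gamma\rceil$ and $N=Km$. No polynomial-time test distinguishes, with error probability $o(1)$, a standard Gaussian matrix $G\in\R^{N\times m}$ from $zy^T+G(I-yy^T)$. Here $y$ is a uniform unit vector, and each $z_j$ is independently drawn from $N(0,K)$ with probability $1/K$ and is $0$ otherwise.
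\end{hypothesis}

This is the Bernoulli--Gaussian detection problem of Mao and Wein~\cite{MW21}. The parameters lie in the regime $m/K\gg\sqrt N$, where they prove that low-degree polynomials and a large class of spectral tests fail.

\begin{theorem}\label{thm:psv}
Assume Hypothesis~\ref{hyp:psv}. With its parameters, let $n=N+m$, $\eps=1/(\sqrt m\log n)$ and $\delta\le n^{-3}$. Let $\mathcal F$ consist of the matrices $A\succeq0$ with $\sigma_1\le\sqrt K/\eps$ and $\mu(A)\le CK\log n$ for which some unit vector $v$ satisfies
\[
|\mathrm{supp}(v)|\le3m,\qquad\|v\|_\infty^2\le C\log(n)/m,\qquad v^TAv\ge\sigma_1-1/\eps .
\]
No polynomial-time $(\eps,\delta)$-private algorithm has error at most $c\sqrt K/(\eps\log^{3/2}n)$ with probability $2/3$ on every $A\in\mathcal F$, for all large $m$. Proposition~\ref{prop:exp} gives error $O(\eps^{-1}\log^2n)$ on $\mathcal F$.
\end{theorem}
\begin{proof}
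Given a sample $X$, put $W=X/\sqrt N$ and
\[
A=\Lambda\begin{pmatrix}2I&W\\W^T&2I\end{pmatrix},\qquad\Lambda=\frac{\sqrt N}{6\sqrt{\log n}}=\frac{\sqrt K}{6\eps\log^{3/2}n}.
\]
Suppose that an algorithm achieves error $\Lambda/40$ on $\mathcal F$. Run it independently $\lceil\log\log n\rceil$ times on $A$. Accept if some output has $\|p-Wq\|\le1/4$.

If $X$ is Gaussian, condition on the magnitudes of its entries. With probability $1-o(1)$, all are at most $3\sqrt{\log n}$ and the columns of $W$ have squared norms in $[1/2,2]$. A sign flip then produces a neighbor of $A$. By Lemma~\ref{lem:signs} with $t=m$, each run accepts with probability $O(1/\log n)$. So the test accepts with probability $o(1)$.

If $X$ is planted, the argument for Lemma~\ref{lem:structure}(1) applies, now with $\kappa$ of variance at most $3K$. With probability $1-o(1)$ it gives
\[
1-1/\sqrt K\le\|z\|/\sqrt N\le\|W\|\le1+5/\sqrt K .
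\]
Then $A\succeq0$, and $v=(z/\|z\|,y)/\sqrt2$ satisfies $\sigma_1-v^TAv\le6\Lambda/\sqrt K\le1/\eps$. The bounds on the support and entries of $v$ follow from binomial and Gaussian tails. The rotation argument of Lemma~\ref{lem:structure}(3) gives $\mu(A)=O(K\log n)$. Thus $A\in\mathcal F$ with probability $1-o(1)$.

By~\eqref{eq:loss}, an output with error at most $\Lambda/40$ has $2p^TWq\ge\|W\|-1/20$. Hence $\|p-Wq\|^2\le1/20+o(1)<1/16$. The test accepts with probability $1-o(1)$, contradicting the hypothesis.
\end{proof}

\subsection{Reduction from noisy XOR}

A $k$-XOR equation on $n_0$ variables consists of a uniform tuple in $[n_0]^k$ and a label in $\{\pm1\}$. In the \emph{random} case the labels are independent and uniform. In the \emph{planted} case there is a uniform secret in $\{\pm1\}^{n_0}$. Each label is the product of the secret bits in its tuple, flipped independently at a given noise rate.

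\begin{hypothesis}[Noisy XOR]\label{hyp:xor}
For every odd $k\ge3$, every constant $D$ and every constant positive noise rate, no polynomial-time test distinguishes the two cases with constant advantage from $Dn_0^{(k-1)/2}$ equations.
\end{hypothesis}

This is a form of the sparse LPN assumption, which goes back to Feige~\cite{Fei02} and Alekhnovich~\cite{Ale03}. Hardness is commonly conjectured up to nearly $n_0^{k/2}$ equations.

A \emph{box} in $[L]^d$ is a set $\{u_1,u_1'\}\times\dots\times\{u_d,u_d'\}$ with $u_i\ne u_i'$ for all $i$. We use a theorem of Erd\H{o}s~\cite{Erd64}: for fixed $d$, a subset of $[L]^d$ that contains no box has $O(L^{d-1/2^{d-1}})$ points.

\begin{theorem}\label{thm:xor}
Assume Hypothesis~\ref{hyp:xor}. Fix a power of two $K\ge C$, and let $\eps=c/\sqrt K$ and $\delta\le n^{-3}$. Let $\mathcal F$ consist of the matrices $A\succeq0$ with a simple top eigenvalue $\sigma_1\le K^2/\eps$ whose top eigenvector $v$ satisfies
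\[
|\mathrm{supp}(v)|\le Cn/K,\qquad\|v\|_\infty^2\le2K/n .
\]
No polynomial-time algorithm that is $(\eps,\delta)$-private under $\ell_1$-neighbors has error at most $c\sqrt K/(128\eps)$ with probability $2/3$ on every $A\in\mathcal F$. Proposition~\ref{prop:exp} gives error $O(\eps^{-1}\log K)$ on $\mathcal F$.
\end{theorem}
\begin{proof}
Let $K=2^d$, $a=dK$, $k=2a-1$ and $m=n_0^{a-1}$. Take $2K^2m$ equations with noise rate $K^{-2}$. Call the first $a$ indices of a tuple its \emph{head}, viewed as a point of $[L]^d$ with $L=n_0^K$. Call the remaining indices its \emph{tail}, viewed as an element of $[m]$. Asymptotics are for $n_0\to\infty$.

\paragraph{Construction of $W$.}
\begin{enumerate}
\item For each tail, keep the first $K^2$ equations with that tail. If there are fewer, make up the number with dummy equations that have independent uniform labels.
\item Set aside the dummies and the kept equations whose head is repeated. From the remaining heads, remove boxes greedily in a fixed order until no box is left. Discard any box in which two equations have the same tail.
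\item For each surviving box, draw uniform signs $\omega_1,\dots,\omega_d$. Multiply the label of each of its equations by the product of those $\omega_i$ for which its head uses $u_i'$.
\item Make one row for each surviving box, and one row for each kept or dummy equation outside these boxes. Each equation puts its label, divided by $K$, in the column of its tail.
\end{enumerate}
This takes polynomial time. Every column of $W$ has exactly $K^2$ entries $\pm1/K$, and every row has at most $K$ of them. So the columns are unit vectors. Also $\|W\|^2\le K$, since absolute row sums are at most $1$ and absolute column sums equal $K$.

We count the rows that hold a single equation. The number $Z$ of equations with a given tail has mean $2K^2$ and variance at most $2K^2$. Since $\max(0,K^2-Z)\le(2K^2-Z)^2/(4K^2)$, there are at most $m/2$ dummies in expectation. The expected number of repeated heads is $O(m^2/n_0^a)=o(m)$. By the theorem of Erd\H{o}s, the greedy step leaves $O(n_0^{a-2})=o(m)$ heads. Given the tails and the multiset of kept heads, the matching between them is uniform. Each tail is kept at most $K^2$ times, so the expected number of discarded boxes is bounded in terms of $K$. In total there are at most $m/2+o(m)$ such rows in expectation.

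\paragraph{The test.}
Let $J=(I,\,-W)$, $\Lambda=K/4$ and
\[
A=\Lambda\big((K+1)I-J^TJ\big)\succeq0 .
\]
Run the supposed algorithm on $A$, and accept if $\|p-Wq\|\le1/4$.

\paragraph{Random labels.}
The positions of the nonzero entries of $W$ depend only on the tuples, and their signs are independent and uniform. Flipping one sign changes one entry of $A$ above the diagonal by $2\Lambda/K=1/2$, and at most $K-1$ others by $2\Lambda/K^2=1/(2K)$. So it produces an $\ell_1$-neighbor. By Lemma~\ref{lem:signs}, the test accepts with probability $O(c+1/K)+o(1)\le1/4$.

\paragraph{Planted labels.}
Let $\chi$ denote the product of the secret bits in a tuple, and let $y\in\{\pm1\}^m$ list its values on the tails. In the row of a box with no flipped label, the tail factors cancel, and
\[
(Wy)_j=\frac1K\prod_{i=1}^d\big(\chi(u_i)+\omega_i\chi(u_i')\big).
\]
This is nonzero with probability $1/K$. There are at most $Km$ boxes, and at most $m$ flipped kept labels in expectation. Call a row \emph{active} if it holds a single equation or has $(Wy)_j\ne0$. The expected number of active rows is at most $3m$, so with probability $0.99$ there are at most $300m$.

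In that case $Km\le n\le(K+301)m$. Let $v$ be the normalization of $(Wy,y)$. It has at most $301m$ nonzero entries, and $\|v\|_\infty^2\le1/m\le2K/n$. Since $Jv=0$, the matrix $A^+=A+vv^T/n$ has $v$ as its unique top eigenvector and belongs to $\mathcal F$. For every unit vector $u=(p,q)$,
\[
\sigma_1(A^+)-u^TA^+u\ge\Lambda\|p-Wq\|^2 .
\]
The assumed error is $\Lambda/32$. By~\eqref{eq:loss}, the output on $A^+$ would pass our check with probability $2/3$. The test cannot construct $A^+$, but $A^+$ is an $\ell_1$-neighbor of $A$. By privacy, the test accepts with probability at least $0.99\,e^{-\eps}(2/3-\delta)\ge1/2$. This contradicts the hypothesis.
\end{proof}

For pure privacy under $\ell_1$-neighbors, the restriction on $\eps$ can be removed by a Lipschitz extension of the kind used in~\cite{BCSZ18}.

\begin{corollary}
For algorithms that are $(\eps,0)$-private under $\ell_1$-neighbors, Theorems~\ref{thm:psv} and~\ref{thm:xor} hold for every $\eps\in(0,1]$, with the lower bounds divided by $6$.
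\end{corollary}
\begin{proof}
Let $\eps_0$ be the privacy parameter in the theorem. Multiply $A$ by $\eps_0/(6\eps)$, leaving the added term $vv^T/n$ unscaled. The planted case goes through as before, with acceptance probability at least $1/5$ in Theorem~\ref{thm:xor}.

In the random case, put $g=\lceil2/\eps_0\rceil$. Any $g$ sign flips move the input by at most $1/(2\eps)$ in $\ell_1$ distance, so they change the output density $\pi_W$ by a factor of at most $e$. Define
\[
\tilde\pi_W=\min_{W'}e^{\mathrm{dist}(W,W')/g}\,\pi_{W'},
\]
where $\mathrm{dist}$ counts sign flips. Then $\pi_W/e\le\tilde\pi_W\le\pi_W$, and one flip changes $\tilde\pi_W$ by a factor of at most $e^{1/g}$. After normalization, $\tilde\pi$ is $(\eps_0,0)$-private with respect to one flip and is still at least $\pi/e$. So the bound of Lemma~\ref{lem:signs} for $\eps_0$ holds for $\pi$, up to a factor $e$. With $c$ small and $C$ large, both tests retain the required advantage.
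\end{proof}

\section{Conclusions and Open Problems}

Support coherence is a weaker notion than coherence, and private algorithms can exploit it. Without a gap condition, measurement algorithms cannot do so in general. Under the stated hypotheses and privacy parameters, neither can polynomial-time algorithms. Three questions remain.
\begin{enumerate}
\item Theorem~\ref{thm:main} stops at $K\approx n^{1/3}$. What is the best error of a measurement algorithm when the top eigenvector is flat and sparser than this allows?
\item Under single-entry changes, our computational bound needs a small $\eps$. Is there a gap that grows with $K$ at $\eps=1$, for instance for adjacency matrices of graphs?
\item Can a polynomial computational gap be proved for exact top eigenvectors, or be based on planted clique?
\end{enumerate}

\appendix
\section{Deviation bounds}

\begin{fact}[see~\cite{DS01}]\label{fact:gauss}
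Let $G\in\R^{N\times m}$ be standard Gaussian, with $N\ge m$. With probability at least $1-2e^{-r^2/2}$, all singular values of $G$ are within $\sqrt m+r$ of $\sqrt N$. Consequently $\E\|G\|^2=O(N)$ and $\E\|G^TG-NI\|^2=O(Nm)$.
\end{fact}

\begin{fact}\label{fact:rad}
Let $y$ be uniform in $\{\pm1/\sqrt m\}^m$. Every $m\times m$ matrix $X$ satisfies
\[
\E(y^TXy)^2\le\big((\tr X)^2+2\|X\|_F^2\big)/m^2 .
\]
If $X\succeq0$ and $\tr X\le1$, then $\Pr\{y^TXy>r/m\}\le\sqrt2\,e^{-r/4}$.
\end{fact}
\begin{proof}
The first bound follows by expanding the square. For a unit vector $f$, the variable $\sqrt m\ip{f,y}$ is $1$-subgaussian, so $\E\exp(m\ip{f,y}^2/4)\le\sqrt2$. Diagonalize $X$, then use convexity and Markov's inequality.
\end{proof}

The next lemma follows an argument of Pinelis~\cite{Pin94}.

\begin{lemma}\label{lem:mart}
Let $\gamma_t$ be independent standard Gaussians. Let $h_t$ be vectors determined by $\gamma_1,\dots,\gamma_{t-1}$, with $\sum_t\|h_t\|^2\le1$ always. Then $\Pr\{\|\sum_t\gamma_th_t\|\ge r\}\le2e^{-r^2/2}$.
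\end{lemma}
\begin{proof}
For fixed vectors $x,h$, put $\rho(s)=\|x+sh\|$ and $f=\cosh(r\rho)$. The function $f$ is smooth. Where $\rho>0$, we have $\rho''\ge0$ and $\rho'^2+\rho\rho''=\|h\|^2$. Since $\sinh a\le a\cosh a$ for $a\ge0$, it follows that $f''\le r^2\|h\|^2f$.

For $\gamma\sim N(0,1)$ we have $\frac d{d\tau}\E f(\sqrt\tau\gamma)=\frac12\E f''(\sqrt\tau\gamma)$, so $\E f(\gamma)\le e^{r^2\|h\|^2/2}f(0)$. Hence
\[
\cosh\Big(r\Big\|\sum_{s\le t}\gamma_sh_s\Big\|\Big)\exp\Big(-\frac{r^2}2\sum_{s\le t}\|h_s\|^2\Big)
\]
is a supermartingale. Thus $\E\cosh(r\|\sum_t\gamma_th_t\|)\le e^{r^2/2}$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
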